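\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\field}[1]{\mathbb{F}_{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\matset}[1]{\mathcal{#1}}
\newcommand{\rankd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[Good Random Matrices and a Sum of Squares]
{A Sum-of-Squares Proof of the Yang--Honold Theorem on Good Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{94B05, 15B52, 15B33}
\keywords{Random matrix, finite field, rank distance, MRD code, sum of squares}

\begin{document}

\begin{abstract}
Let $1\le k\le\min\{m,n\}$. A random $m$-by-$n$ matrix over $\field{q}$
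is $k$-good if it sends any $k$ linearly independent vectors to
independent uniform vectors. Yang and Honold proved that the least
support size of such a matrix is $q^{k\max\{m,n\}}$, and that it is
attained exactly by the uniform distributions on maximum-rank-distance
(MRD) codes of rank distance $\min\{m,n\}-k+1$. A short self-contained
proof of this theorem is given. Its one difficult step, the invariance
of $k$-goodness under transposition, is reduced to the equality of row
rank and column rank by expanding a sum of squares. No Gaussian binomial
coefficients, characters or inversion formulas are used.
\end{abstract}

\maketitle

\section{Introduction}

Write $\field{q}$ for the field with $q$ elements, and let $\rmat{G}$ be
drawn uniformly from the space $\field{q}^{m\times n}$ of $m\times n$
matrices. Many random coding arguments, such as those in
\cite{BargForney,Csiszar}, involve only the images under $\rmat{G}$ of a
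few vectors at a time. Any other random matrix that gives these images
the same joint distribution will then do equally well. Yang and Honold
\cite{YangHonold} introduced the following name for such substitutes.

\begin{definition}\label{df:good}
Let $1\le k\le\min\{m,n\}$. A random $m\times n$ matrix $\rmat{A}$ over
$\field{q}$ is \emph{$k$-good} if $\mat{M}\rmat{A}$ is uniform on
$\field{q}^{k\times n}$ whenever $\mat{M}\in\field{q}^{k\times m}$ has
rank $k$.
\end{definition}

How few values can a $k$-good matrix take? Their main theorem
\cite[Th.~3.6]{YangHonold} says that the answer is $q^{k\max\{m,n\}}$,
and that the extremal distributions are the uniform distributions on MRD
codes of that size. For $m\le n$ this follows from the pigeonhole
principle and the existence of MRD codes. The difficulty lies in the
case $m>n$, which they settle by showing that the transpose of a
$k$-good matrix is $k$-good \cite[Th.~3.2]{YangHonold}.

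We know of two earlier routes to this transposition theorem. The
original one \cite[Lemmas~3.3--3.5]{YangHonold} counts subspaces meeting
a given subspace in a prescribed dimension, derives a system of linear
equations for a rank distribution, and solves it by means of identities
for Gaussian binomial coefficients. A shorter one is the standard
character argument behind Delsarte's theory of designs of bilinear forms
\cite{Delsarte}, which we recall in Remark~\ref{re:characters}. Special
cases also occur elsewhere. For the uniform distribution on a linear
code the theorem follows from trace duality; see
\cite[Lemma~28]{Ravagnani}. The case $k=1$ appears again in
\cite[Lemma~3.5]{BrehmIshaiResch}.

In this paper we prove the transposition theorem from a single identity.
We add up the squared differences between the distributions of
$\mat{X}\rmat{A}$ and $\mat{X}\rmat{G}$ over \emph{all} $k\times m$
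matrices $\mat{X}$. The sum vanishes exactly when $\rmat{A}$ is
$k$-good. Once normalized and expanded, it is a quadratic form with
coefficients $q^{-k\rank(\mat{A}-\mat{B})}$, and transposition does not
change these. The theorem of Yang and Honold follows for every $q$ and
all $1\le k\le\min\{m,n\}$, with no linearity or uniformity assumption.

Turning a mean square deviation into a sum over pairs is a classical
device. It underlies Welch's bound \cite{Welch} and Stolarsky's
invariance principle \cite{Stolarsky}; see \cite{Barg} for finite metric
spaces. Double counting of kernel vectors is also familiar for linear
spaces of matrices \cite[Lemma~30]{Ravagnani},
\cite[Lemma~2.1]{Rossmann}. Our contribution is the use of this device
to make the transposition theorem evident. The remaining steps are
known, and we include their proofs so that the argument relies on no
cited result.

Section~\ref{sec:transpose} contains the identity and the transposition
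theorem. Section~\ref{sec:mrd} deduces the theorem on minimum supports,
and Section~\ref{sec:conclusion} sums up.

Our notation follows \cite{YangHonold}. Matrices are written in boldface
and have entries in $\field{q}$, and a tilde marks a random matrix.
Vectors are rows, so the \emph{kernel} of
$\mat{D}\in\field{q}^{m\times n}$ is
$\{\mat{u}\in\field{q}^m:\mat{u}\mat{D}=\mat{0}\}$, a space of dimension
$m-\rank\mat{D}$. The \emph{support} $\supp(\rmat{A})$ is the set of
values that $\rmat{A}$ takes with positive probability. Throughout,
$1\le k\le\min\{m,n\}$.

\section{$k$-Good Random Matrices and Their Transposes}
\label{sec:transpose}

\begin{theorem}[{\cite[Th.~3.2]{YangHonold}}]\label{th:transpose}
Let $\rmat{A}$ be a random $m\times n$ matrix over $\field{q}$ and
$1\le k\le\min\{m,n\}$. Then $\rmat{A}^T$ is $k$-good exactly when
$\rmat{A}$ is.
\end{theorem}

For the proof, put $f(\mat{A})=P\{\rmat{A}=\mat{A}\}-q^{-mn}$ and
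\[
\Delta_k(\rmat{A})=\sum_{\mat{A},\mat{B}\in\field{q}^{m\times n}}
f(\mat{A})f(\mat{B})\,q^{-k\rank(\mat{A}-\mat{B})}.
\]

\begin{lemma}\label{le:squares}
We have
\begin{equation}\label{eq:squares}
\sum_{\mat{X}\in\field{q}^{k\times m}}\;
\sum_{\mat{K}\in\field{q}^{k\times n}}
\bigl(P\{\mat{X}\rmat{A}=\mat{K}\}-P\{\mat{X}\rmat{G}=\mat{K}\}\bigr)^2
=q^{km}\Delta_k(\rmat{A}),
\end{equation}
and $\rmat{A}$ is $k$-good if and only if $\Delta_k(\rmat{A})=0$.
\end{lemma}

\begin{proof}
The difference in parentheses is
$\sum_{\mat{A}:\,\mat{X}\mat{A}=\mat{K}}f(\mat{A})$. When the squares
are expanded, the term $f(\mat{A})f(\mat{B})$ therefore occurs once for
each $\mat{X}$ with $\mat{X}\mat{A}=\mat{X}\mat{B}$. There are
$q^{k(m-\rank(\mat{A}-\mat{B}))}$ such $\mat{X}$, since each of the $k$
rows is chosen freely in the kernel of $\mat{A}-\mat{B}$. This proves
\eqref{eq:squares}.

Hence $\Delta_k(\rmat{A})=0$ if and only if $\mat{X}\rmat{A}$ and
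$\mat{X}\rmat{G}$ have the same distribution for every $\mat{X}$. It is
enough to require this for the $k\times m$ matrices $\mat{M}$ of rank
$k$: the rows of any $\mat{X}$ lie in a $k$-dimensional subspace of
$\field{q}^m$, so $\mat{X}=\mat{C}\mat{M}$ for some such $\mat{M}$ and
some $\mat{C}\in\field{q}^{k\times k}$. Each $\mat{M}\rmat{G}$ is
uniform on $\field{q}^{k\times n}$, because
$\mat{A}\mapsto\mat{M}\mat{A}$ is linear and onto. The requirement is
thus that of Def.~\ref{df:good}.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:transpose}]
Transposition preserves rank, so
$\Delta_k(\rmat{A}^T)=\Delta_k(\rmat{A})$. Apply Lemma~\ref{le:squares}
to $\rmat{A}$ and to $\rmat{A}^T$.
\end{proof}

\begin{remark}
It matters that \eqref{eq:squares} includes the matrices $\mat{X}$ of
rank less than $k$. Among all $k\times m$ matrices, the proportion that
annihilate a given matrix of rank $r$ is $q^{-kr}$, whatever $m$ and $n$
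are. Among those of rank $k$ the proportion depends on $m$, and the
symmetry is hidden. For $k=1$, for instance, it is
$(q^{m-r}-1)/(q^m-1)$.
\end{remark}

\begin{remark}\label{re:characters}
For comparison, the character argument runs as follows. One chooses a
nontrivial additive character $\chi$ of $\field{q}$, identifies each
matrix space with its character group through the trace pairing, and
sets $\varphi(\mat{B})=E[\chi(\tr(\mat{B}^T\rmat{A}))]$. The Fourier
coefficients of $\mat{M}\rmat{A}$ are the numbers
$\varphi(\mat{M}^T\mat{C})$ with $\mat{C}\in\field{q}^{k\times n}$. By
orthogonality of characters and Fourier inversion, $\mat{M}\rmat{A}$ is
uniform if and only if these vanish for $\mat{C}\ne\mat{0}$. A
factorization of matrices now shows that $\rmat{A}$ is $k$-good if and
only if $\varphi$ vanishes on all matrices of rank $1,\dots,k$, and this
condition is invariant under transposition.

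Both arguments use a factorization and the invariance of rank, and they
are of similar length if Fourier analysis is quoted without proof. The
simplification is that the characters, the pairing, orthogonality and
inversion are all replaced by the three-sentence count that proves
\eqref{eq:squares}.
\end{remark}

\section{Minimum Supports and MRD Codes}\label{sec:mrd}

For a set $\matset{A}\subseteq\field{q}^{m\times n}$ with at least two
elements, let $\rankd(\matset{A})$ be the least rank of a difference of
two distinct members.

\begin{definition}
A set $\matset{A}\subseteq\field{q}^{m\times n}$, not necessarily
linear, is an \emph{$(m,n,k)$ MRD code} if
$|\matset{A}|=q^{k\max\{m,n\}}$ and
$\rankd(\matset{A})=\min\{m,n\}-k+1$.
\end{definition}

We can now prove the main theorem. The pigeonhole argument below is the
usual proof of the Singleton bound and its equality case, as in
\cite[Lemma~2.4 and Th.~3.6]{YangHonold}; see also \cite{Delsarte}, and
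\cite[Th.~4]{KiermaierKlawuhn} for a version in regular semilattices.
The construction at the end is due to Delsarte, Gabidulin and Roth
\cite{Delsarte,Gabidulin,Roth}.

\begin{theorem}[{\cite[Th.~3.6]{YangHonold}}]\label{th:main}
Let $1\le k\le\min\{m,n\}$. The least value of $|\supp(\rmat{A})|$ over
all $k$-good random $m\times n$ matrices $\rmat{A}$ over $\field{q}$ is
$q^{k\max\{m,n\}}$. Among the random $m\times n$ matrices with support
of this size, the $k$-good ones are exactly those that are uniform on an
$(m,n,k)$ MRD code.
\end{theorem}

\begin{proof}
Transposition preserves support sizes, rank distances and, by
Th.~\ref{th:transpose}, $k$-goodness. So assume $m\le n$. Let
$\matset{A}=\supp(\rmat{A})$, and for $\mat{M}\in\field{q}^{k\times m}$
of rank $k$ consider the map
\[
\pi_{\mat{M}}\colon\matset{A}\to\field{q}^{k\times n},\qquad
\mat{A}\mapsto\mat{M}\mat{A}.
\]

(Lower bound) If $\rmat{A}$ is $k$-good, then $\pi_{\mat{M}}$ is onto,
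so $|\matset{A}|\ge q^{kn}$.

(Equality) Let $|\matset{A}|=q^{kn}$. Then $\pi_{\mat{M}}$ is a map
between sets of equal size, so $\mat{M}\rmat{A}$ is uniform on
$\field{q}^{k\times n}$ if and only if $\pi_{\mat{M}}$ is injective and
$\rmat{A}$ is uniform on $\matset{A}$. All the maps $\pi_{\mat{M}}$ are
injective if and only if no difference of two distinct members of
$\matset{A}$ has $k$ linearly independent vectors in its kernel, that
is, if and only if $\rankd(\matset{A})\ge m-k+1$. The reverse inequality
holds for every set of $q^{kn}>q^{(k-1)n}$ matrices, since two of them
agree in their first $k-1$ rows. Hence $\rmat{A}$ is $k$-good if and
only if it is uniform on $\matset{A}$ and $\matset{A}$ is an $(m,n,k)$
MRD code.

(Existence) It remains to find $q^{kn}$ matrices whose pairwise
differences have rank at least $m-k+1$. Fix an $m$-dimensional
$\field{q}$-subspace $V$ of $\field{q^n}$ and take the
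$\field{q}$-linear maps
\[
V\to\field{q^n},\qquad x\mapsto\sum_{i=0}^{k-1}a_ix^{q^i}
\qquad(a_0,\dots,a_{k-1}\in\field{q^n}).
\]
Two different coefficient sequences give maps that differ by a nonzero
polynomial of degree at most $q^{k-1}$. The kernel of the difference
therefore has dimension at most $k-1$, and its rank is at least
$m-k+1>0$. In fixed bases of $V$ and $\field{q^n}$, these maps are the
required $q^{kn}$ matrices.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The correspondence between $k$-good random matrices of minimum support
and MRD codes rests on one sum of squares and the pigeonhole principle.
Beyond basic linear algebra, the only input is the field $\field{q^n}$
and the bound on the number of roots of a polynomial, which serve to
construct the codes.

Identity \eqref{eq:squares} also applies when $\rmat{A}$ is not
$k$-good. It shows that the squared Euclidean distance between the
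distributions of $\mat{X}\rmat{A}$ and $\mat{X}\rmat{G}$, averaged over
$\mat{X}\in\field{q}^{k\times m}$, equals that between the distributions
of $\rmat{A}\mat{Y}$ and $\rmat{G}\mat{Y}$, averaged over
$\mat{Y}\in\field{q}^{n\times k}$. Both averages are
$\Delta_k(\rmat{A})$.

Yang and Honold \cite[Sec.~7]{YangHonold} also ask for the vertices of
the polytope of all $k$-good distributions. Lemma~\ref{le:squares}
describes this polytope as the set of minimizers of $\Delta_k$, but it
does not answer that question.

\end{document}
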